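# The True Speedup of Setwise Gauss-Southwell Coordinate Descent Is Not Bounded by the Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In setwise coordinate descent (CD), a randomly activated node updates one of the coordinates it can access. It picks that coordinate either uniformly (SU-CD) or by the Gauss-Southwell rule (SGS-CD). The known guarantees of the two methods differ by at most $N_{\max}$, the size of the largest coordinate set. We ask whether $N_{\max}$ also limits the ratio of their actual worst-case rates, and show that it does not, even up to a constant. On one fixed network of four nodes, with strongly convex quadratic local functions and the coordinate-wise stepsize, SGS-CD can converge from every initial point at a rate that is an arbitrarily large multiple of the rate of SU-CD. We then find the correct limit for quadratic setwise problems. At accuracy $\varepsilon$, the speedup is at most $6N_{\max}\ln(1/\varepsilon)$. Arbitrarily ill-conditioned problems in the parallel distributed setting attain this bound up to an absolute constant. With sets of only two coordinates, their long-run speedup is exponential in the number of coordinates.

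## 1 Introduction

Consider $n$ nodes that communicate over a connected graph in order to solve

$$\underset{\theta\in\mathbb R^d}{\text{minimize}}\quad\sum_{i} f_i(\theta),\tag{1}$$

where $f_i$ is private to node $i$. Dualizing the consensus constraints gives an unconstrained problem with one block coordinate per edge. Costantini, Liakopoulos, Mertikopoulos and Spyropoulos [1, 2] solve it by *setwise CD*: a random node wakes up and takes a gradient step on one of its edges. The same model describes parallel workers that each have access to a subset of the coordinates of a shared vector.

The node may choose its edge uniformly (SU-CD), or greedily by the size of the gradient (SGS-CD). The rate bounds of [1] for these rules differ by at most the maximum degree $N_{\max}$, and the rates measured in its simulations respect this limit. However, the bounds describe a single iteration started at the least favorable point. They leave open whether SGS-CD can stay near such points. We therefore ask: *how much faster than the uniform choice can the greedy choice really be?*

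We compare the two methods on the same problem, each from its worst initial point, so a favorable initialization cannot help. We are interested in ill-conditioned problems, on which both methods need many iterations even to halve the error.

The answer depends on an effect that one-step bounds cannot see. On a quadratic, the mean motion of SU-CD is generated by a symmetric matrix, so its slowest direction remains slow forever. The greedy choice correlates consecutive updates, and its averaged motion need not be a gradient flow. It can move the error from slow directions to faster ones.

Our contributions are the following.

- We prove that on quadratics the speedup at accuracy $\varepsilon$ is at most $6N_{\max}\ln(1/\varepsilon)$. If there are $q$ slow modes below a spectral gap, the long-run speedup is at most $(24N_{\max})^q$ (Theorem 1).
- We show that in the decentralized setting the long-run speedup is unbounded on the star with four nodes, where $N_{\max}=3$ (Theorem 2).
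- We show that in the parallel setting the order $N_{\max}\ln(1/\varepsilon)$ is attained for every $N_{\max}\ge2$, and that exponential growth in $q$ does occur (Theorem 3).

The upper bounds hold for every stepsize $\eta\le1/\max_\ell L_\ell$, where $L_\ell$ are the coordinate smoothness constants. The constructions use $\eta=1/\max_\ell L_\ell$.

## 2 Related work

The closest results are the one-step comparisons in [1, 2] and the earlier one of Nutini et al. [3] for a single set. For average consensus, SGS-CD is the greedy gossip algorithm of Üstebay et al. [4]. They show that its one-step bound improves on that of randomized gossip [5] by at most the maximum degree. They point out that this compares upper bounds only, and report simulations suggesting that it reflects actual performance.

Stich et al. [6] give functions and initial points for which the per-step advantage of the greedy rule persists along a trajectory, with any prescribed order between one and the dimension. Haddock and Ma [7] study greedy choice within random subsets of size $\beta$ and obtain per-step gains between $1$ and $\beta$. Multi-step improvements are known for exact updates on problems with sparse or orthogonal structure, including finite termination on diagonal systems [3, 8]. To our knowledge, earlier work does not determine the largest true speedup on ill-conditioned problems, or show that it is unbounded on a fixed network.

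Our proofs borrow several ideas. Antisymmetric drifts are known to accelerate linear diffusions [9], and a nonsymmetric matrix can have a far larger spectral gap than its symmetric part [10]. In those works the asymmetry is prescribed, whereas here it must come from the selection rule. We also use standard techniques: limits of stochastic algorithms as differential inclusions [11], correctors for Markovian noise [12], composite Lyapunov functions [13], and relay control [14].

## 3 Dual formulation and true rates

Let $F$ be a convex quadratic in the block coordinates $\lambda_1,\dots,\lambda_E$, with a minimizer $\lambda^*$. For suitable matrices $B_\ell$,

$$F(\lambda)-F(\lambda^*)=\tfrac12\|x\|^2,\qquad x=\sum_\ell B_\ell(\lambda_\ell-\lambda_\ell^*).$$

Thus $\nabla_\ell F=B_\ell^Tx$ and $L_\ell=\|B_\ell\|^2$. The vector $x$ ranges over a space $X$ whose dimension $r$ is the rank of $\nabla^2F$.

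The coordinates are covered by sets $\mathcal S_1,\dots,\mathcal S_n$ of sizes $N_i$, and $N_{\max}=\max_iN_i$. For problem (1), $F(\lambda)=\sum_if_i^*\big(\sum_\ell A_{i\ell}\lambda_\ell\big)$, where $A$ is the incidence matrix, and $\mathcal S_i$ consists of the edges at node $i$.

**Definition 1 (*SU-CD and SGS-CD* [1]).** Fix $0<\eta\le1/\max_\ell L_\ell$. Each iteration activates an independent uniformly random set, selects a coordinate $\ell$ in it, and subtracts $\eta\nabla_\ell F$ from $\lambda_\ell$. Equivalently,

$$x^{k+1}=x^k-\eta B_\ell B_\ell^Tx^k.\tag{2}$$

SU-CD selects $\ell$ uniformly. SGS-CD maximizes $\|\nabla_\ell F\|$, breaking ties by the lowest index.

**Definition 2 (*True rates*).** For either algorithm, let

$$e(k)=\sup_{x^0\in X,\ \|x^0\|=1}\mathbb E\|x^k\|^2,\qquad K(\varepsilon)=\min\{k:e(k)\le\varepsilon\},\qquad\rho=\lim_{k\to\infty}\frac{-\ln e(k)}k.$$

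The subscripts $U$ and $G$ refer to SU-CD and SGS-CD. The *speedup at accuracy* $\varepsilon$ is $K_U(\varepsilon)/K_G(\varepsilon)$, and the *long-run speedup* is $\rho_G/\rho_U$.

Both iterations are Markov and commute with scaling, so $e(k+k')\le e(k)e(k')$. Hence the limit exists in $[0,\infty]$, and

$$\rho\ge-k^{-1}\ln e(k)\quad\text{for every }k.\tag{3}$$

Let $\omega=\omega_1\le\dots\le\omega_r$ be the eigenvalues on $X$ of

$$\Omega=\frac\eta n\sum_i\frac1{N_i}\sum_{\ell\in\mathcal S_i}B_\ell B_\ell^T.$$

They lie in $(0,1]$, and *ill-conditioned* means that $\omega$ is small. The next lemma is standard (cf. [5]).

**Lemma 1.** We have $(1-\omega)^{2k}\le e_U(k)\le(1-\omega)^k$. In particular $\rho_U\ge\omega$. If $\omega\le1/2$, then $\rho_U\le3\omega$ and $K_U(\varepsilon)\ge\ln(1/\varepsilon)/(3\omega)$.

*Proof.* Since $\eta L_\ell\le1$, update (2) satisfies

$$\|x^{k+1}\|^2\le\|x^k\|^2-\eta\|B_\ell^Tx^k\|^2.\tag{4}$$

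For SU-CD the subtracted term has conditional mean $(x^k)^T\Omega x^k$, which gives the upper bound. For the lower bound, use $\mathbb Ex^k=(I-\Omega)^kx^0$ and Jensen's inequality. Finally, $-2\ln(1-\omega)\le3\omega$ when $\omega\le1/2$. ∎

## 4 Upper bounds on the speedup

Write $\mathbb E_k$ for expectation given the first $k$ iterations. If $\ell$ is the next coordinate chosen by SGS-CD and $z$ is determined by the past, then

$$\mathbb E_k\,\eta\|B_\ell^Tz\|^2\le N_{\max}\,z^T\Omega z,\qquad\mathbb E_k\,\eta\|B_\ell^Tx^k\|^2\ge(x^k)^T\Omega x^k.\tag{5}$$

The first inequality bounds one term by the sum over the set. The second bounds a maximum below by an average.

**Theorem 1 (*Limits on the speedup*).**

(a) For $\varepsilon\le1/4$, we have $K_U(\varepsilon)\le6N_{\max}\ln(1/\varepsilon)\,K_G(\varepsilon)$.

(b) Let $q$ be the first index with $q=r$ or $\omega_{q+1}\ge24N_{\max}\omega_q$. If $16N_{\max}\omega_q\le1$, then $\rho_G\le(24N_{\max})^q\rho_U$.

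*Proof.* Start SGS-CD at a unit eigenvector $\phi$ with eigenvalue $\omega$.

(a) Let $k=K_G(\varepsilon)$ and $e=\mathbb E\|x^k\|^2\le1/4$. By Cauchy–Schwarz, (4) and (5),

$$1-\sqrt e\le\mathbb E\langle\phi,x^0-x^k\rangle=\mathbb E\sum_{t<k}\eta\langle B_{\ell_t}^T\phi,B_{\ell_t}^Tx^t\rangle\le\sqrt{kN_{\max}\omega}\,\sqrt{1-e}.$$

Hence $kN_{\max}\omega\ge(1-\sqrt e)/(1+\sqrt e)\ge1/3$. Lemma 1 gives $K_U(\varepsilon)\le2\ln(1/\varepsilon)/\omega$.

(b) Let $P$ project onto the first $q$ eigenvectors, and put

$$\Psi(x)=\|Px\|^2-\tfrac34\|x\|^2=\tfrac14\|Px\|^2-\tfrac34\|x-Px\|^2.$$

One update from $x$ to $x^+$ satisfies

$$\|Px^+\|^2\ge\|Px\|^2-2\eta\langle B_\ell^TPx,B_\ell^Tx\rangle\ge\|Px\|^2-\tfrac\eta2\|B_\ell^Tx\|^2-2\eta\|B_\ell^TPx\|^2.$$

Combine this with (4), (5) and $x^T\Omega x\ge24N_{\max}\omega_q\|x-Px\|^2$ to get

$$\mathbb E\Psi(x^+)\ge\Psi(x)+\tfrac14x^T\Omega x-2N_{\max}\omega_q\|Px\|^2\ge(1-8N_{\max}\omega_q)\Psi(x).$$

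Since $\Psi(\phi)=1/4$ and $\Psi(x)\le\|x\|^2/4$, we obtain $e_G(k)\ge(1-8N_{\max}\omega_q)^k$. Thus $\rho_G\le16N_{\max}\omega_q$. By the choice of $q$, we have $\omega_q\le(24N_{\max})^{q-1}\omega$, and $\omega\le\rho_U$. ∎

**Remark 1.** A degenerate problem attains the order in (a): with one set and one nonzero column, SGS-CD can terminate in one step. That example has $N_{\max}\omega=1$. Part (b) shows that when $\omega\to0$ with $N_{\max}$ fixed, an unbounded long-run speedup requires an unbounded number of slow modes.

## 5 Unbounded speedup on four nodes

Take the star with center $0$ and leaves $1,2,3$. Let $Q_j\succ0$ with $\|Q_j\|=1$, let $h>0$ be small, and set

$$f_0(\theta)=\tfrac12\|\theta\|^2,\qquad f_j(\theta)=\tfrac1{2h}\theta^TQ_j^{-1}\theta\quad(j=1,2,3).\tag{6}$$

The dual is $F(\lambda)=\frac12\|\sum_j\lambda_j\|^2+\frac h2\sum_j\lambda_j^TQ_j\lambda_j$. Every $L_j$ equals $1+h$, and we take $\eta=1/(1+h)$. With these choices, SU-CD and SGS-CD coincide with the algorithms SL-CD and SGSL-CD of [1].

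Put $y_j=h\lambda_j$ and $Q=\operatorname{diag}(Q_1,Q_2,Q_3)$. The primal values are $\theta_j=Q_jy_j$ and $\theta_0=-\sum_j\lambda_j$. We have $\nabla_jF=\theta_j-\theta_0$ and $2hF=h\|\theta_0\|^2+y^TQy$. An update of edge $j$ reads

$$y_j^+=y_j-h\eta(\theta_j-\theta_0),\qquad\theta_0^+=\theta_j+h\eta(\theta_0-\theta_j).\tag{7}$$

So the leaves move slowly, while the center nearly copies the last leaf it met.

### 5.1 The averaged dynamics

Let $\mathcal Z$ be the space of triples in $(\mathbb R^d)^3$ that sum to zero. Matrices of size $3\times3$ act on triples blockwise. For a triple $\theta$, write $\Delta_{ij}=\|\theta_i-\theta_j\|$ and define

$$\varphi(\theta)=\tfrac12\max_{\{i,j,l\}=\{1,2,3\}}\big(15\Delta_{ij}^2+9\Delta_{il}^2+6\Delta_{jl}^2\big).$$

Subtracting $3\sum_{i<j}\Delta_{ij}^2$, which equals $9\|\theta\|^2$ on $\mathcal Z$, leaves a convex function. Hence $\varphi$ is $18$-strongly convex on $\mathcal Z$. Define also

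$$S_0=\begin{pmatrix}24&-15&-9\\-15&21&-6\\-9&-6&15\end{pmatrix},\qquad J=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad C_0=S_0+J.$$

Fix $Q$, let $h\to0$, and run SGS-CD from arbitrary initial points with $2hF=1$. Assign the time $t=hk/80$ to iteration $k$. A *limit path* is a sample path of a subsequential weak limit of $y$. Statements about limit paths hold almost surely, and statements about their derivatives hold for almost every $t$.

**Lemma 2.** The rescaled processes are tight. Their limit paths are Lipschitz, lie in $\mathcal Z$, and satisfy $y(0)^TQy(0)\le1$. Where $y\ne0$, they obey $\dot y=-C\theta$ with $\theta=Qy$. Here $C$ is a convex combination of matrices $S+\varsigma J$, each with a weighted Laplacian $S$ such that $S\theta\in\partial\varphi(\theta)$, and with either

- $|\varsigma|=1$, or
- $|\varsigma|=10/3$ and $\Delta_{12}=\Delta_{13}=\Delta_{23}$.

If $\Delta_{12}>\Delta_{13}>\Delta_{23}$, then $C=C_0$.

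*Proof.* Since $F$ never increases, $y$ stays bounded and $\|\theta_0\|\le h^{-1/2}$. Equation (7) shows that after two iterations, $\theta_0$ is always within $O(h)$ of the last updated leaf. From then on $y$ has increments $O(h)$, and $\sum_jy_j=-h\theta_0=O(h)$. This proves the first claims.

Count the iterations at which the last updated edge is $i$ and the center, if activated, would choose $j$. After multiplication by $h/80$, these counts converge jointly with $y$ along a further subsequence. Call the derivatives of their limits $g_{ij}\ge0$, and put $\pi_i=\sum_jg_{ij}$. By uniform convergence, $g_{ij}=0$ unless $\theta_j$ is a farthest leaf from $\theta_i$.

Each edge is updated with conditional probability $1/2$ if the center would choose it, and $1/4$ otherwise. The martingale errors are sums of $O(1/h)$ increments of size $O(h)$, so they vanish in the limit. Therefore

$$\pi_j=\tfrac14\Big(1+\sum_ig_{ij}\Big),\qquad\dot y_j=-20\sum_i(\pi_i+g_{ij})(\theta_j-\theta_i).\tag{8}$$

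For fixed $\theta$, the admissible $g$ form a polytope defined by nonnegativity and three equations. A vertex has at most three nonzero entries. Since $\pi_i\ge1/4$, it has exactly one in each row, so it is given by a map that sends each leaf to a farthest leaf.

If $y\ne0$, the $\theta_j$ are not all equal, because $y\in\mathcal Z$ and $\langle y,\theta\rangle>0$. The map therefore has no fixed point. Up to relabeling, which preserves $J$ up to sign, there are two cases.

- The map is $1\mapsto2$, $2\mapsto1$, $3\mapsto1$. This requires $\Delta_{12}\ge\Delta_{13}\ge\Delta_{23}$, so $S_0\theta\in\partial\varphi(\theta)$. Then (8) gives $\pi=(2/5,\,7/20,\,1/4)$ and $\dot y=-C_0\theta$.
- The map is a 3-cycle. This forces all distances to be equal. Then $\pi_i=1/3$, and (8) gives $\varsigma=\pm10/3$ and the Laplacian with all weights $10$. That Laplacian is the average of the six relabelings of $S_0$, all of which are active in $\varphi$.

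If $\Delta_{12}>\Delta_{13}>\Delta_{23}$, only the first map, with these labels, is admissible. ∎

The term $J$ appears because the center circulates among the leaves more often in one direction than in the other.

### 5.2 A stable shape

To exploit $J$, we keep the three leaves close to a fixed shape. Let $\mathbf a=(7,-5,-2)^T$.

**Lemma 3.** Suppose that $\theta^*\in\mathcal Z$ and $\|\theta^*-\mathbf a\otimes u\|\le\|u\|/10$ for some $u\in\mathbb R^d$. Let $\theta\in\mathcal Z$, and let $C$ be allowed at $\theta$ by Lemma 2. Then, for an absolute constant $c$,

$$\langle\theta-\theta^*,C\theta-C_0\theta^*\rangle\ge\|\theta-\theta^*\|^2,\qquad\|C\theta-C_0\theta^*\|\le c\|\theta-\theta^*\|.$$

*Proof.* The case $u=0$ follows from strong convexity and the boundedness of $C$. Assume $\|u\|=1$, so that $\|\theta^*\|\le9$.

For each labeling, $p=(\theta_i-\theta_j)/\sqrt2$ and $p'=\sqrt{3/2}\,\theta_l$ are orthonormal coordinates on $\mathcal Z$. The equality $\Delta_{il}=\Delta_{jl}$ is equivalent to $\|p+p'\|-\|p-p'\|=0$. The left side is 2-Lipschitz in $\theta$. At $\mathbf a\otimes u$, its modulus is $2\min(\|p\|,\|p'\|)\ge6/\sqrt2$ for every labeling.

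Consequently, the strict order $\Delta_{12}>\Delta_{13}>\Delta_{23}$ holds at distance less than $3/\sqrt2$ from $\mathbf a\otimes u$. In particular, it holds within distance $2$ of $\theta^*$.

At an equilateral triple, the matrix $[p\ \ p']$ has two equal singular values. At $\mathbf a\otimes u$, its singular values are $\sqrt{78}$ and $0$. Equilateral triples are thus at distance at least $\sqrt{39}$ from $\mathbf a\otimes u$, and more than $6$ from $\theta^*$.

Put $e=\theta-\theta^*$. If $\|e\|\le2$, then $C=C_0$, and both claims hold because $e^TS_0e\ge18\|e\|^2$. Otherwise, consider one matrix $S+\varsigma J$ in the convex combination. Strong convexity, antisymmetry of $J$, and $\|J\|=\sqrt3$ give

$$\langle e,(S+\varsigma J)\theta-C_0\theta^*\rangle\ge18\|e\|^2-9\sqrt3\,|\varsigma-1|\,\|e\|.$$

This is at least $\|e\|^2$ when $|\varsigma|=1$ and $\|e\|>2$, and also when $|\varsigma|=10/3$ and $\|e\|>6$. The second claim follows from $\|\theta^*\|\le\frac92\|e\|$. ∎

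### 5.3 Choice of the local functions

We use a fractional summation matrix. It is close to symmetric, but its norm is much larger than its spectral radius.

**Lemma 4.** For $0<\alpha<1$ and $m\ge1$, there are real $m\times m$ matrices $H\succ0$ and $W=-W^T$ such that

$$\|W\|\le\tan(\alpha\pi/2),\qquad\|H\|\ge(m/2)^\alpha,$$

and every eigenvalue of $T=(I+W)^{-1}H^{-1}$ equals $1$.

*Proof.* Let $M$ be the lower triangular Toeplitz matrix formed from the Taylor coefficients of $(1-z)^{-\alpha}$. For $u\in\mathbb C^m$,

$$u^*Mu=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_ju_je^{\mathrm ijt}\Big|^2(1-e^{\mathrm it})^{-\alpha}\,dt.$$

The last factor has argument at most $\alpha\pi/2$ in modulus. Hence $H=(M+M^T)/2$ is positive definite, and $W=H^{-1/2}(M-H)H^{-1/2}$ satisfies the stated bound. The matrix $T^{-1}=H(I+W)$ is similar to $M$, which is triangular with unit diagonal.

Finally, $\mathbf 1^TM\mathbf 1$ is the coefficient of $z^{m-1}$ in $(1-z)^{-\alpha-2}$. Therefore

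$$\|H\|\ge\frac{\mathbf 1^TM\mathbf 1}m=\prod_{i=2}^m\Big(1+\frac\alpha i\Big)\ge\prod_{i=2}^m\Big(1+\frac1i\Big)^\alpha\ge(m/2)^\alpha.\qquad∎$$

Set $d=2m$, $\alpha=1/3000$, $\beta=1/20$, $z_0=2943+48\beta^2$ and $W_0=z_0W/42$. Then $\|W_0\|<\beta$. With $\mathbf b=(0,-1,1)^T$, define

$$U=\begin{pmatrix}I\\0\end{pmatrix},\quad V=\begin{pmatrix}W_0\\(\beta^2I-W_0^TW_0)^{1/2}\end{pmatrix},\quad\Theta=\mathbf a\otimes U+\mathbf b\otimes V,\quad D=C_0\Theta.$$

Both $\Theta$ and $D$ map $\mathbb R^m$ into $\mathcal Z$. Denote the three blocks of $D$ by $D_j$. Direct multiplication gives $C_0\mathbf a=(258,-207,-51)^T$ and $C_0\mathbf b=(4,-26,22)^T$. We record three facts.

1. Every $\theta^*=\Theta z$ satisfies the hypothesis of Lemma 3 with $u=Uz$, because $V^TV=\beta^2I$ and $\sqrt2\beta<1/10$.
2. We have $D^T\Theta=z_0I+156W_0+114W_0^T=z_0(I+W)$ and $D^TD\succeq\|C_0\mathbf a\|^2I\succeq38z_0I$.
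3. Each $D_j$ is injective, and $\sum_jD_js_j=0$ forces $s_1=s_2=s_3$. Indeed, $[U\ \ V]$ is invertible, and $C_0\mathbf a$ and $C_0\mathbf b$ span $\mathbf 1^\perp$.

Let $P_j$ be the orthogonal projector onto $\ker D_j^T$, let $D_j^+$ be the pseudoinverse, and set

$$Q_j=P_j+\frac{\delta z_0}3(D_j^+)^TH^{-1}D_j^+.\tag{9}$$

For small $\delta>0$, these matrices are positive definite and have norm one.

**Lemma 5.** For small enough $\delta$, there is a constant $c_\delta$ such that every limit path satisfies $y(t)^TQy(t)\le c_\delta e^{-\delta t/2}$.

*Proof.* In this proof $c$ denotes constants that may depend on $m$ but not on $\delta$. Let $\bar Q$ be the compression of $Q$ to $\mathcal Z$. Lemma 2 is unaffected by subtracting the mean of the leaves, so we may take $\theta=\bar Qy$. Define

$$s=s(y)=\tfrac13\sum_jD_j^+y_j,\qquad\theta^*=\delta\,\Theta Ts,\qquad e=\theta-\theta^*.$$

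By (9), $D^T\bar Qy=\delta z_0H^{-1}s(y)$. By Fact 2, $D^T\theta^*$ has the same value, so $D^Te=0$.

Let $\xi=\bar Q^{-1}e$. The same identity gives $s(\xi)=0$. By Fact 3, the form $\sum_j\|P_j\xi_j\|^2$ is positive definite on $\{\xi\in\mathcal Z:s(\xi)=0\}$, and neither the form nor this space depends on $\delta$. Thus $\|\xi\|^2\le c\,\xi^TQ\xi=c\langle e,\xi\rangle$, which gives $\|\xi\|\le c\|e\|$.

Lemmas 2 and 3 yield

$$\dot y=-\delta DTs-\nu,\qquad\langle e,\nu\rangle\ge\|e\|^2,\qquad\|\nu\|\le c\|e\|.$$

In particular, $\|\dot s+\delta Ts\|\le c\|e\|$. Using $D^Te=0$, we get

$$\frac d{dt}\langle e,\bar Q^{-1}e\rangle=2\langle e,\dot y\rangle-2\delta\langle\xi,\Theta T\dot s\rangle\le-(2-c\delta)\|e\|^2+c\delta^2\|e\|\|s\|.$$

All eigenvalues of $T$ equal one, so Lyapunov's equation provides $Y\succ0$ with $YT+T^TY\succeq Y$. Hence

$$\frac d{dt}s^TYs\le-\delta\,s^TYs+c\|e\|\|s\|.$$

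The function $\mathcal L=\langle e,\bar Q^{-1}e\rangle+\delta^2s^TYs$ is a positive definite quadratic form in $y\in\mathcal Z$. The mixed terms in the bound on $\dot{\mathcal L}$ are at most $\frac12\|e\|^2+c\delta^4\|s\|^2$. For small $\delta$, we conclude that

$$\dot{\mathcal L}\le-\|e\|^2-\tfrac12\delta^3s^TYs\le-\tfrac\delta2\mathcal L.$$

Equivalence of norms finishes the proof. ∎

**Theorem 2 (*Unbounded decentralized speedup*).** For every even $d$, there are strongly convex quadratics $f_0,\dots,f_3$ on $\mathbb R^d$, placed on the four-node star, for which all $L_\ell$ are equal and, with $\eta=1/L_\ell$,

$$\rho_G\ge\tfrac1{10}\,d^{1/3000}\,\rho_U.$$

*Proof.* Use (6) and (9), with $\delta$ fixed by Lemma 5. Choose $t_0>0$ with $c_\delta e^{-\delta t_0/2}\le\frac12e^{-\delta t_0/4}$. Then

$$e_G(\lfloor80t_0/h\rfloor)\le e^{-\delta t_0/4}$$

for all small $h$. Otherwise, take a sequence of violating initial points with $h\to0$. Since $2hF=y^TQy+O(h)$ is bounded by one, a weakly convergent subsequence would contradict Lemma 5. By (3), $\rho_G\ge h\delta/320$.

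SU-CD updates each edge with probability $1/3$, so $3\omega\le\lambda_{\min}(\nabla^2F)$. Let $s$ be a unit top eigenvector of $H$, and put $\lambda=Ds$. Then

$$\lambda^T(\nabla^2F)\lambda=h\delta z_0/\|H\|,\qquad\|\lambda\|^2\ge38z_0.$$

Lemma 1 gives $\rho_U\le h\delta/(38\|H\|)$. Hence $\rho_G/\rho_U\ge\frac{38}{320}(d/4)^\alpha\ge d^\alpha/10$. ∎

**Remark 2.** Tuning the sampling probabilities does not close the gap. Any fixed distribution on the three edges has mean matrix at most $3\Omega$, and hence rate at most $9\omega$. Nor can a sharper one-step analysis of $F$ certify the rate of SGS-CD, since (2) and (5) give $e_G(1)\ge1-6\omega$.

## 6 Sharp speedup in the parallel distributed setting

We now use scalar coordinates and $\eta=1$. The construction has a sequence of increasingly fast modes, and SGS-CD empties each mode into the next. The times needed for these transfers have a bounded sum. Notation in this section is independent of Section 5.

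### 6.1 A switch

Write $x=(s,\sqrt h\,v)$, with $s\in\mathbb R^m$ and $v\in\mathbb R^{n_0}$. Each entry $v_g$ belongs to one of $n_0$ *switches*. For $p\in\mathbb R^m$, let $[p]_g$ denote a coordinate with the unit column

$$B=\frac{(\sqrt h\,p,\,-\mathbf e_g)}{\sqrt{1+h\|p\|^2}}.$$

Updating this coordinate gives

$$s^+=s-\frac{h(\langle p,s\rangle-v_g)}{1+h\|p\|^2}\,p,\qquad v_g^+=\langle p,s^+\rangle.\tag{10}$$

**Definition 3 (*Switch*).** A switch $g$ with direction $w$ and sensors $z_1,\dots,z_4\in\mathbb R^m$ consists of twelve sets:

- four copies of the *single* $\{[w]_g\}$;
- four copies of the *pair* $\{[w]_g,[-w]_g\}$, indexed in this order;
- the four *sensor sets* $\{[hz_i]_g\}$.

Fix the switches, let $h\to0$, and run SGS-CD from arbitrary points with $\|x^0\|=1$. Define limit paths of $s$ as before, now with time $t=hk/(36n_0)$.

**Lemma 6.** The rescaled processes are tight. Their limit paths are Lipschitz, lie in the unit ball, and satisfy

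$$\dot s=-\sum_g\big(29\langle w_g,s\rangle+\sigma_g|\langle w_g,s\rangle|\big)w_g.\tag{11}$$

Here $\sigma_g$ is the average of $\operatorname{sign}\langle z,s\rangle$ over the four sensors of $g$. Each sign of zero may take any value in $[-1,1]$.

*Proof.* Let $k_0=\lceil h^{-1/2}\rceil$. Stop the process if some switch is idle for $k_0$ consecutive iterations. Over $O(1/h)$ iterations, this has vanishing probability.

By (4), $\|s\|\le1$. By (10), $v_g=O(1)$ once switch $g$ has been used. Thus $s$ has increments $O(h)$, except at the first activation of each switch, where it moves by $O(\sqrt h)$. This gives tightness and lets us discard the first $2k_0$ iterations.

Fix a switch, drop its index, and put $y=\langle w,s\rangle$. Let $\zeta=0$ if its last activated set was a sensor, and $\zeta=1$ otherwise. Then $|v|=\zeta|y|+O(\sqrt h)$.

The pair selects whichever of $\pm y$ is farther from $v$. Call this value $\psi$. Thus $\psi=-\operatorname{sign}(v)|y|$ if $v\ne0$, and $\psi=y$ if $v=0$. Up to errors $O(\sqrt h)$, equation (10) gives the following table.

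| Activated set | $(s-s^+)/h$ | New $v$ | New $\psi$ | New $\zeta y$ |
|---|---|---|---|---|
| single | $(y-v)w$ | $y$ | $-y$ | $y$ |
| pair | $(y+\zeta y)w$ | $\psi$ | $-\psi$ | $y$ |
| sensor $z$ | $0$ | $0$ | $-\varsigma_z\lvert y\rvert$ | $0$ |

Here $\varsigma_z\in\{-1,1\}$. A sensor update moves $s$ by $O(h^2)$ and sets $v$ exactly to $h\langle z,s^+\rangle$. For small $h$, it follows that

$$\varsigma_z=\operatorname{sign}\langle z,s\rangle\quad\text{whenever }|\langle z,s\rangle|\ge h.\tag{12}$$

Activations of other switches change $v$, $\psi$ and $\zeta y$ by $O(h)$.

Let $\sigma$ be the average of the four $\varsigma_z$. Each type of set is activated with probability $1/(3n_0)$. Write $\mathcal D$ for $3n_0$ times a conditional expected increment. Up to $O(\sqrt h)$,

$$\mathcal Dv=y+\psi-3v,\qquad\mathcal D\psi=-y-\sigma|y|-4\psi,\qquad\mathcal D(\zeta y)=2y-3\zeta y.$$

To the same accuracy, this switch contributes $-(2y-v+\zeta y)w$ to $\mathcal Ds/h$. The bounded quantity $\chi=v/3+\psi/12-\zeta y/3$ satisfies

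$$2y-v+\zeta y-\mathcal D\chi=\tfrac1{12}(29y+\sigma|y|)+O(\sqrt h).$$

Therefore $\tilde s=s+h\sum_g\chi_gw_g$ has increments $O(h)$, and

$$\mathbb E_k[\tilde s^{k+1}-\tilde s^k]=-\frac h{36n_0}\sum_g(29y_g+\sigma_g|y_g|)w_g+O(h^{3/2}).\tag{13}$$

The martingale part vanishes in the limit. Passing to limits of the integrated signs and using (12) gives (11). ∎

### 6.2 A ladder of switches

Let $u_1,\dots,u_m$ be the standard basis, with $u_j=0$ and $s_j=0$ for all other indices. Put $\gamma=301/300$ and $b_j=\gamma^j$, and fix $\Gamma\ge2$. We use the following $n_0=3m+2$ switches.

| Switch | Direction | Sensors |
|---|---|---|
| $(j,+)$, $0\le j\le m$ | $\sqrt{b_j}(u_j+u_{j+1})$ | $u_j\pm\Gamma u_{j-1}$, and $-u_{j+1}$ twice |
| $(j,-)$, $0\le j\le m$ | $\sqrt{b_j}(u_j-u_{j+1})$ | $u_j\pm\Gamma u_{j-1}$, and $u_{j+1}$ twice |
| $(j,0)$, $1\le j\le m$ | $\sqrt{6b_j}\,u_j$ | $u_j\pm\Gamma u_{j-1}$, each twice |

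Write $a_j=|s_j|$, and call level $j$ *open* if $a_j>\Gamma a_{j-1}$. The two sensors $u_j\pm\Gamma u_{j-1}$ both return $\operatorname{sign}s_j$ when level $j$ is open. Their signs cancel when $a_j<\Gamma a_{j-1}$.

The linear part of (11) is diagonal, with decay rates $\kappa_j=29(2b_{j-1}+8b_j)$.

**Lemma 7.** Suppose that level $j$ is open. Then

$$\dot a_j\le-(\kappa_j+4b_j)a_j-b_j|a_j-a_{j+1}|\,\mathbf 1_{\{a_{j+1}>0\}}.\tag{14}$$

If also $0<a_{j+1}<\Gamma a_j$, then

$$\dot a_{j+1}\ge-(\kappa_{j+1}+b_{j+1})a_{j+1}+b_j|a_j-a_{j+1}|,\tag{15}$$

and the ratio $R=a_{j+1}/a_j$ satisfies $\dot R\ge b_j(1+R^2)$.

*Proof.* We evaluate the terms of (11) that contain $\sigma_g$, using

$$|p+p'|+|p-p'|=2\max(|p|,|p'|),\qquad|p+p'|-|p-p'|=2\operatorname{sign}(pp')\min(|p|,|p'|).$$

The switches $(j,\pm)$ have $\sigma=\frac12(\operatorname{sign}s_j\mp\operatorname{sign}s_{j+1})$. If $s_{j+1}\ne0$, together they add $-b_j|a_j-a_{j+1}|$ to $\dot a_j$ and the opposite amount to $\dot a_{j+1}$. If $s_{j+1}=0$, their contribution to $\dot a_j$ is nonpositive. Switch $(j,0)$ adds $-6b_ja_j$ to $\dot a_j$, and the switches $(j-1,\pm)$ add at most $2b_ja_j$. This proves (14).

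If $a_{j+1}<\Gamma a_j$, then switch $(j+1,0)$ has $\sigma=0$. When $s_{j+2}\ne0$, the switches $(j+1,\pm)$ add $b_{j+1}\min(a_{j+1},a_{j+2})\ge0$ to $\dot a_{j+1}$. When $s_{j+2}=0$, they have $|\sigma|\le1/2$ and add at least $-b_{j+1}a_{j+1}$. This proves (15).

Finally, $\kappa_{j+1}-\kappa_j+b_{j+1}\le(290/300+\gamma)b_j\le2b_j$. Hence

$$\dot R\ge b_j\big(|1-R^2|+2R\big)\ge b_j(1+R^2).\qquad∎$$

Equation (11) alone would allow a path to remain on the surface $s_{j+1}=0$. The random activations exclude this.

**Lemma 8.** For $1\le j<m$, a limit path almost surely has no time interval on which level $j$ is open and $s_{j+1}=0$.

*Proof.* Fix rational numbers $t_1<t_2$ and $\mu>0$. For small $\nu>0$, consider the open region

$$\mathcal O_\nu=\{s:a_j>\Gamma a_{j-1}+\mu,\ a_{j+1}<\nu\}.$$

The constants below do not depend on $\nu$ or $h$. Stopping the process, as in Lemma 6, counts as an exit.

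Suppose that $s\in\mathcal O_\nu$ and $a_{j+1}\ge h$. By (12), all sensor signs used to derive (15) are exact, except possibly that of $s_{j+2}$ when $a_{j+2}<h$. That exception contributes only $O(\nu+h)$. Hence (13) gives $\tilde s_{j+1}/h$ a drift of at least some $c>0$ in the direction $\operatorname{sign}s_{j+1}$.

This process has bounded increments and stays within a bounded distance of $s_{j+1}/h$. Azuma's inequality and a union bound therefore give a constant $c_1$ with the following property. Starting from $a_{j+1}\ge c_1h$, with probability at least $1/2$, the entry $s_{j+1}$ keeps its sign and has modulus at least $h(1+ci/2)$ after $i$ iterations, for all $i$ until exit.

From any point of $\mathcal O_\nu$, a bounded number of consecutive activations of a pair in switch $(j,+)$ produces either an exit or $a_{j+1}\ge c_1h$. Indeed, by (10), each such activation moves $s_{j+1}$ by at least $h\mu/3$ in the direction $-\operatorname{sign}s_j$.

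Thus, for small $h$ and from any state, an exit occurs within $3\nu/(ch)$ iterations with probability at least a constant $p_0>0$. The probability of staying in $\mathcal O_\nu$ throughout $[t_1,t_2]$ is at most

$$(1-p_0)^{\lfloor c_2(t_2-t_1)/\nu\rfloor}+o(1)$$

for some $c_2>0$. The paths that do so form an open set, so the bound passes to weak limits. Let $\nu\to0$ and take the countable union over $t_1,t_2,\mu$. ∎

**Theorem 3 (*Largest speedup*).** There is an absolute constant $c>0$ with the following property. For every $N\ge2$, $\varepsilon\le1/4$ and $\omega_0>0$, there is a convex quadratic setwise problem with $N_{\max}=N$, $\eta=1/\max_\ell L_\ell$ and $\omega\le\omega_0$ such that

$$\frac{K_U(\varepsilon)}{K_G(\varepsilon)}\ge cN\ln\frac1\varepsilon\qquad\text{and}\qquad\frac{\rho_G}{\rho_U}\ge cN\ln\frac1\varepsilon.$$

Each coordinate is scalar and belongs to exactly two sets. The number of sets and the rank of the Hessian are $O(\ln\ln(1/\varepsilon))$.

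*Proof.* Take the least $m$ with $b_m\ge\ln(1/\varepsilon)$. Put $\delta_j=\Gamma^je^{-\Gamma}$, and choose $\Gamma$ so large that $m\delta_m^2\le\varepsilon/4$. Let $t_j=\sum_{i=1}^j3/b_i\le900$. We claim that limit paths satisfy

$$a_j(t)\le\delta_j\qquad\text{for }t\ge t_j\text{ and }0\le j<m.\tag{16}$$

This is trivial for $j=0$. Assume it for $j-1$. After time $t_{j-1}$, level $j$ is open whenever $a_j>\delta_j$, and then $a_j$ decreases by (14). It therefore suffices to rule out that $a_j>\delta_j$ throughout $[t_{j-1},t_j]$.

In that case, Lemma 8 shows that $R=a_{j+1}/a_j$ is positive at times arbitrarily soon after $t_{j-1}$. By Lemma 7, $\arctan R$ then grows at rate at least $b_j$ while $R<\Gamma$. So $R\ge\Gamma$ from time $t_{j-1}+\pi/(2b_j)$ until $t_j$. On this last interval, whose length exceeds $1/b_j$, inequality (14) gives $\dot a_j\le-\Gamma b_ja_j$. Thus $a_j(t_j)\le e^{-\Gamma}<\delta_j$, a contradiction. This proves (16).

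After time $900$, inequality (14) gives $\dot a_m\le-b_ma_m$ whenever $a_m>\delta_m$. Therefore

$$\|s(901)\|^2\le m\delta_m^2+e^{-2b_m}\le\varepsilon/2.$$

Once every switch has been used, $\|x\|^2=\|s\|^2+O(h)$. The subsequence argument of Theorem 2 now gives, for all small $h$,

$$K_G(\varepsilon)\le901\cdot36\,n_0/h.\tag{17}$$

Next, as in the examples of [1, 6], pad each set to size $N$ with coordinates on which $F$ does not depend. This leaves SGS-CD unchanged. Use distinct coordinates for the copies in Definition 3, and then list every set twice. The repetition changes neither algorithm and puts each coordinate in exactly two sets.

Each switch has twelve columns built from $\pm w_g$, and $\sum_g\langle w_g,u_1\rangle^2=2+8\gamma$. Testing $\Omega$ on $x=(u_1,0)$ gives

$$\omega\le\frac{(2+8\gamma)h+O(h^3)}{n_0N}\le\frac{11h}{n_0N}\tag{18}$$

for small $h$. Take $h$ small enough that also $\omega\le\min(\omega_0,1/2)$. By Lemma 1 and (3), both ratios in the theorem are at least $\ln(1/\varepsilon)/(3\omega K_G(\varepsilon))$. Substituting (17) and (18) completes the proof. ∎

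Theorems 1 and 3 together answer our question.

**Corollary 4.** Fix $N\ge2$, $\varepsilon\le1/4$ and $\omega_0>0$. Over convex quadratic setwise problems with $N_{\max}\le N$ and $\omega\le\omega_0$, the supremum of $K_U(\varepsilon)/K_G(\varepsilon)$ is $\Theta(N\ln(1/\varepsilon))$, with absolute constants.

**Remark 3.** Take $N=2$ and $\ln(1/\varepsilon)=\gamma^m$. The problem then has $O(m)$ coordinates and a long-run speedup of at least $2c\gamma^m$. As $h\to0$, exactly $m$ eigenvalues of $\Omega$ tend to zero, so Theorem 1(b) applies with $q\le m$. Its exponential dependence on $q$ is therefore necessary.

## 7 Discussion and conclusion

The size of the largest set controls the advantage of the greedy choice over one iteration and, up to a constant, over the first constant-factor reduction of the error. At higher accuracy the advantage can keep growing. We showed that its largest possible order on quadratics is $N_{\max}\ln(1/\varepsilon)$, and that it is unbounded on a fixed network of four nodes. These results are consistent with the rate bounds of [1], but they show that the ratio of two such bounds need not limit the real speedup.

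The examples are extremely ill-conditioned, and their constants are far too small for the effect to appear in simulations of ordinary size. Theorem 1(b) gives a reason to expect moderate gains in simpler cases: a single isolated slow mode limits the long-run speedup to $24N_{\max}$.

Three questions remain open. Our constructions use the coordinate-wise stepsize, and we do not know whether the speedup is still unbounded with the smaller global stepsize $1/L$ that [1] also analyzes. The sharp order is attained here in the parallel setting, with a singular Hessian, and we have not determined the sharp order for decentralized problems. Finally, Theorem 2 lets the dimension grow, so the question for scalar greedy gossip [4] is unresolved.

## References

[1] M. Costantini, N. Liakopoulos, P. Mertikopoulos, and T. Spyropoulos, "Setwise coordinate descent for dual asynchronous decentralized optimization," *IEEE Trans. Automatic Control*, 2025. arXiv:2504.19004.

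[2] M. Costantini, N. Liakopoulos, P. Mertikopoulos, and T. Spyropoulos, "Pick your neighbor: Local Gauss-Southwell rule for fast asynchronous decentralized optimization," *IEEE CDC*, 2022. arXiv:2207.07543.

[3] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke, "Coordinate descent converges faster with the Gauss-Southwell rule than random selection," *ICML*, 2015.

[4] D. Üstebay, B. Oreshkin, M. Coates, and M. Rabbat, "Greedy gossip with eavesdropping," *IEEE Trans. Signal Processing*, 2010.

[5] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, 2006.

[6] S. U. Stich, A. Raj, and M. Jaggi, "Approximate steepest coordinate descent," *ICML*, 2017.

[7] J. Haddock and A. Ma, "Greed works: An improved analysis of sampling Kaczmarz–Motzkin," *SIAM J. Mathematics of Data Science*, 2021.

[8] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani, "Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph," arXiv:1612.07838, 2016.

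[9] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, "Accelerating Gaussian diffusions," *Annals of Applied Probability*, 1993.

[10] J. C. Mehta and L. J. Schulman, "Edge expansion and spectral gap of nonnegative matrices," *SODA*, 2020.

[11] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control and Optimization*, 2005.

[12] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[13] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[14] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.
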